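# Sampling Rate versus Accuracy for Finite Rate of Innovation Signals in Low Noise: Limits and Near-Optimal Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a finite rate of innovation (FRI) signal can be recovered from $N$ linear samples when white Gaussian noise is added before sampling, and both the sampling kernels and the nonlinear estimator may be chosen freely. We consider smooth, identifiable models with $K$ parameters and a smooth prior on a bounded set, in the limit of low noise. For $N\ge K+4$, we show that a convex program determines the optimal mean-squared error (MSE) up to a shift of $K+3$ in the number of samples. Gaussian random kernels constructed from its solution come arbitrarily close to the resulting upper bound. The term $K$ in the shift cannot be replaced by a smaller multiple of $K$. For streams of non-overlapping pulses with uniformly distributed delays, we obtain the optimal low-noise MSE explicitly, up to a factor which tends to one as the duty cycle decreases and $N-K$ grows. It depends on the sampling rate only through its excess over the rate of innovation. Sampling the largest Fourier coefficients can be worse by an arbitrarily large factor. Finally, for a fixed number of pulses in a growing window, we bound from both sides the noise level needed to reach this performance.

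## I. Introduction

A sampling theorem relates the rate of a sampler to the quality of the reconstruction. For signals having a finite rate of innovation (FRI), the noise-free relation is simple: in many settings, one sample per parameter permits exact recovery [2]–[4]. Noise which enters before the sampler changes the picture, since low-rate sampling folds it onto the signal [5]. One would then like to know how many samples are required for a given accuracy, and which kernels should be used to take them.

Ben-Haim, Michaeli, and Eldar [1] posed both questions. They derived the Cramér–Rao bound (CRB) for any given kernels and found that, near the rate of innovation, it can exceed the continuous-time bound by orders of magnitude. They did not minimize it over the kernels. Instead, they restricted the estimator to be linear, which leads to the Karhunen–Loève transform (KLT), and proposed using the KLT kernels with nonlinear algorithms. They also suggested that a union of subspaces is robust to noise when few of its parameters select the subspace.

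Subsequent work has treated particular samplers or signals. The CRB under isotropic random compression was analyzed in [6], [7]. In particular, compressing a complex $K$-parameter model from dimension $d$ to $N$ multiplies the mean CRB by $(d-K)/(N-K)$ [7]. Samples have been selected from fixed dictionaries by convex relaxation [8] and by learning [9]. Optimal samplers are known for stationary Gaussian signals, for which linear estimation suffices [10]. Noise amplification for sparse vectors was studied in [11], [12]. To our knowledge, the tradeoff over *all* kernels and *all* estimators has not been characterized for general FRI models, or for pulse streams with a general pulse shape.

Our first goal is to characterize this tradeoff at low noise, for smooth identifiable models with a bounded parameter set. A sampler acts as an orthogonal projector of rank $N$. We relax it to a *filter*, meaning an operator between $0$ and $I$, and replace the rank by the trace. The best filter solves a convex program. We prove that a filter of trace $W$ can be replaced by $N\ge W+K+3$ samples with arbitrarily small loss. In terms of rates, it is enough to sample at the noise-equivalent bandwidth of the filter plus the rate of innovation, apart from three additional samples.

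Relaxation followed by rounding is familiar in experimental design. The closest guarantee is that of Nikolov, Singh, and Tantipongpipat [13], who lose a factor $N/(N-K+1)$ for one linear model when measurements may be repeated. Our problem differs in two ways. Repeating a measurement is useless, because it repeats the noise. Moreover, the same kernels must serve all tangent spaces of a nonlinear model, whereas the rounding in [13] depends on the model matrix.

Our second goal is to solve the problem for sparse streams of non-overlapping pulses. Here we prove a converse which asymptotically matches the general upper bound. The resulting formula shows that the Fourier kernels proposed in [1] can be far from optimal. It also shows that, with well-chosen kernels, the proportion of subspace-selecting parameters changes the low-noise error per parameter by only a bounded factor. These parameters instead govern how low the noise must be.

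Section II defines the setting and Section III summarizes the results. Section IV states two lemmas. The optimal MSE is related to the CRB in Section V, and the kernels are designed in Section VI. Pulse streams are treated in Section VII.

## II. Definitions

### A. Notation

All signals and kernels are real and belong to $L_2=L_2[0,T_0]$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for $L_2$ and operator norms, and $\preceq$ for the positive semidefinite order. The Fourier transform is $\tilde g(f)=\int g(t)e^{-j2\pi ft}dt$. Given kernels $s_1,\dots,s_N$, the set transformation $S:\mathbb R^N\to L_2$ has these kernels as its columns, and $P_S$ is the orthogonal projector onto its range. The letter $C$ denotes positive constants which may change from line to line.

### B. Setting

The signal is $x=h_\theta$, where $\theta\in\Theta\subset\mathbb R^K$. Let $H_\theta=\partial h_\theta/\partial\theta$. We make two assumptions.

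**P1)** $\Theta$ is bounded and open, and $\theta$ has a positive, continuously differentiable density $\varpi$ on $\Theta$.

**P2)** The map $\theta\mapsto h_\theta\in L_2$ is twice continuously differentiable on a neighborhood of the closure $\bar\Theta$. It is injective on $\bar\Theta$, and $H_\theta$ is injective for every $\theta\in\bar\Theta$.

The measurements are
$$\mathbf c=S^*y,\qquad y=x+\sigma w, \tag{1}$$
where $w$ is standard white Gaussian noise independent of $\theta$. There is no digital noise. The object of study is
$$\mathrm{MSE}(N,\sigma)=\inf_{s_1,\dots,s_N}\ \inf_{\hat x}\ \mathbb E\|\hat x(\mathbf c)-x\|^2 . \tag{2}$$
The estimator may be nonlinear and biased, and the kernels may depend on $\sigma$.

A *filter* is an operator $Q$ with $0\preceq Q\preceq I$. It represents the observation $Q^{1/2}x+\sigma w$, in which the signal is attenuated and the noise floor is unchanged. For a time-invariant filter with power response $q(f)$, restricted to $[0,T_0]$, the trace is $T_0\int q(f)df$. This is the duration times the noise-equivalent bandwidth.

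Let the columns of $U_\theta$ be an orthonormal basis of the tangent space, that is, the range of $H_\theta$. Define
$$\mathrm{CRB}_\theta(Q)=\mathrm{Tr}\,(U_\theta^*QU_\theta)^{-1}=\mathrm{Tr}\big[H_\theta^*H_\theta(H_\theta^*QH_\theta)^{-1}\big], \tag{3}$$
with the value $+\infty$ if the inverse does not exist. Let $\mathrm{CRB}(Q)$ be its mean over $\theta$. The sampled bound of [1, Th. 3], without digital noise, is $\sigma^2\mathrm{CRB}_\theta(P_S)$. Finally, set
$$\mathcal E(N)=\inf_{s_1,\dots,s_N}\mathrm{CRB}(P_S),\qquad \Phi(W)=\inf_{0\preceq Q\preceq I,\ \mathrm{Tr}\,Q\le W}\mathrm{CRB}(Q). \tag{4}$$
The second problem is convex.

## III. Summary of Main Results

### A. General Models

Under P1–P2, for $N\ge K+4$,
$$\Phi(N)\ \le\ \lim_{\sigma\to0}\frac{\mathrm{MSE}(N,\sigma)}{\sigma^2}\ \le\ \Phi(N-K-3).$$
The upper bound is approached by independent Gaussian kernels with covariance $Q(I-Q)^{-1}$, where $Q$ is a nearly optimal filter (Theorems 1–3). Optimal filters satisfy a self-consistent version of the KLT (Proposition 1).

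### B. Pulse Streams

Consider $L$ non-overlapping copies of a smooth pulse $g$ of unit width, uniformly placed in a window of length $T$, with independent symmetric amplitudes as specified in Section VII. Let $\nu=(N-2L)/T$ be the sampling rate minus the rate of innovation. As $L/T\to0$ and $N-2L\to\infty$, Theorem 4 gives
$$\lim_{\sigma\to0}\frac{\mathrm{MSE}(N,\sigma)}{\sigma^2}\ \sim\ L\min_{|\Omega|=\nu}\left[\frac{\int|\tilde g|^2}{\int_\Omega|\tilde g|^2}+\frac{\int f^2|\tilde g|^2}{\int_\Omega f^2|\tilde g|^2}\right],$$
where the minimum is over frequency sets of measure $\nu$. The convergence is uniform in $\nu$, so the formula covers rates from near the rate of innovation to beyond the Nyquist rate. Theorem 4 also treats semi-periodic streams, and Theorem 5 addresses finite noise levels.

## IV. Mathematical Prerequisites: Gaussian Subspaces and Secants

The mean projector onto the span of Gaussian vectors is known to be approximately a ridge-regularized projector. Two-sided estimates appear in [14], [15] for a number of vectors below the stable rank. We need a one-sided version which holds for every spectrum.

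**Lemma 1.** *Let $Z$ have $n\ge1$ independent $\mathcal N(0,B)$ columns, where $B$ is a positive definite matrix and $\mathrm{Tr}[B(I+B)^{-1}]\ge n+3$. Then*
$$\mathbb E\,\mathrm{Tr}(Z^*Z)^{-1}\le1,\qquad \mathbb E\,Z(Z^*Z)^{-1}Z^*\preceq B(I+B)^{-1}. \tag{5}$$

The second lemma concerns the normalized secants
$$\mathcal Z_\theta=\left\{\frac{h_{\theta'}-h_\theta}{|\theta'-\theta|}:\ \theta'\in\bar\Theta,\ \theta'\ne\theta\right\},$$
whose use in the analysis of random projections is standard [16]. Say that a set has *covering constant* $V\ge2$ if it contains an $\varepsilon$-net of at most $V\varepsilon^{-K}$ points for each $0<\varepsilon\le1$.

**Lemma 2.** *Under P1–P2, the sets $\mathcal Z_\theta$ have a common covering constant, and the norms of their elements are uniformly bounded away from zero. There is a finite-rank orthogonal projector $P_0$ such that $\|P_0z\|\ge\|z\|/2$ on every $\mathcal Z_\theta$, and $U_\theta^*P_0U_\theta\succeq I/4$ for every $\theta\in\Theta$.*

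Both lemmas are proved in Appendix A.

## V. MSE for Sampled Measurements

In regular problems, the Bayesian MSE approaches the mean CRB at low noise (see, e.g., [17]). A low-rate sampler need not give a regular problem, since it may map distant signals to the same samples. The next result shows that three spare samples remove this difficulty. Its proof is in Appendix B.

**Theorem 1.** *Assume P1–P2 and $N\ge K+3$. Then*
$$\lim_{\sigma\to0}\frac{\mathrm{MSE}(N,\sigma)}{\sigma^2}=\mathcal E(N). \tag{6}$$
*The limit is approached arbitrarily closely by least-squares estimation with kernels which do not depend on $\sigma$.*

It remains to evaluate $\mathcal E(N)$, which is a nonconvex optimization over subspaces.

## VI. Optimal Sampling Kernels: A Convex Viewpoint

### A. Replacing a Filter by Samples

The following theorem is the main step. Its kernels are drawn without reference to $H$, so they serve all tangent spaces at once.

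**Theorem 2.** *Let $Q$ be a finite-rank filter with $\|Q\|<1$, and let $N\ge\mathrm{Tr}\,Q+K+3$. Draw $s_1,\dots,s_N$ independently from $\mathcal N\big(0,Q(I-Q)^{-1}\big)$. Then, for every linear $H:\mathbb R^K\to L_2$ such that $H^*QH$ is invertible,*
$$\mathbb E\,(H^*P_SH)^{-1}\preceq(H^*QH)^{-1}. \tag{7}$$

The proof compares two ways of losing information. Filtering is equivalent to adding Gaussian noise of covariance $B=Q^{-1}-I$. Sampling erases the orthogonal complement of the kernels, which is distributed as the span of independent draws of that same noise. Lemma 1 shows that the erasure is no more harmful.

*Proof.* Identify the range of $Q$ with $\mathbb R^d$. If $d\le N$, then $P_S\succeq Q$ almost surely and (7) is immediate. Assume $n=d-N\ge1$.

Projecting $H$ onto $\mathbb R^d$ changes neither side of (7), and the inequality is preserved when $H$ is multiplied on the right by an invertible matrix. We may therefore choose orthonormal coordinates in which $H=(I_K,0)^*$. Partition all matrices accordingly.

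Put $B=Q^{-1}-I\succ0$, so that $S=B^{-1/2}G$ with $G$ a standard Gaussian $d\times N$ matrix. The orthogonal complement of the range of $S$ is the image under $B^{1/2}$ of the orthogonal complement of the range of $G$. The latter is a uniformly distributed $n$-dimensional subspace. Hence $P_S$ has the law of $I-Z(Z^*Z)^{-1}Z^*$, where $Z$ has $n$ independent $\mathcal N(0,B)$ columns. Let $Z_1$ consist of the first $K$ rows of $Z$, and $Z_2$ of the rest. By the matrix inversion lemma, $(H^*P_SH)^{-1}$ has the law of
$$\big[I-Z_1(Z_1^*Z_1+Z_2^*Z_2)^{-1}Z_1^*\big]^{-1}=I+Z_1(Z_2^*Z_2)^{-1}Z_1^* .$$

The columns of $Z_2$ have covariance $B_{22}$. Since $(I+B_{22})^{-1}=Q_{22}-Q_{21}Q_{11}^{-1}Q_{12}\preceq Q_{22}$,
$$\mathrm{Tr}[B_{22}(I+B_{22})^{-1}]\ge d-K-\mathrm{Tr}\,Q\ge n+3 .$$
Thus Lemma 1 applies to $Z_2$. Write $Z_1=RZ_2+\Xi$, where $R=B_{12}B_{22}^{-1}$. The matrix $\Xi$ is independent of $Z_2$ and has independent centered Gaussian columns with covariance $\Sigma=B_{11}-RB_{22}R^*$. Consequently,
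$$\begin{aligned}
\mathbb E(H^*P_SH)^{-1}&=I+R\,\mathbb E[Z_2(Z_2^*Z_2)^{-1}Z_2^*]\,R^*+\Sigma\,\mathbb E\,\mathrm{Tr}(Z_2^*Z_2)^{-1}\\
&\preceq I+RB_{22}(I+B_{22})^{-1}R^*+\Sigma\\
&=I+B_{11}-B_{12}(I+B_{22})^{-1}B_{21}.
\end{aligned}$$
The last expression is a Schur complement of $I+B=Q^{-1}$, and equals $Q_{11}^{-1}=(H^*QH)^{-1}$. ∎

### B. The Tradeoff between Rate and Accuracy

**Theorem 3.** *Assume P1–P2 and $N\ge K+4$. Then*
$$\Phi(N)\le\lim_{\sigma\to0}\frac{\mathrm{MSE}(N,\sigma)}{\sigma^2}\le\Phi(N-K-3)\le\frac{N}{N-K-3}\,\Phi(N). \tag{8}$$

*Proof.* The limit equals $\mathcal E(N)$ by Theorem 1. The first inequality holds because $P_S$ is a filter of trace at most $N$. The third follows by scaling the filter.

For the second, let $\mathrm{Tr}\,Q\le W=N-K-3$ and $0<\varepsilon<1/2$. With $P_0$ from Lemma 2, put
$$Q'=(1-2\varepsilon)Q+\varepsilon P_0/\mathrm{Tr}\,P_0 .$$
Then $\|Q'\|<1$, $\mathrm{Tr}\,Q'\le W$, and $\mathrm{CRB}(Q')\le\mathrm{CRB}(Q)/(1-2\varepsilon)$. The matrices $U_\theta^*Q'U_\theta$ are uniformly positive definite, and the finite-rank spectral truncations $Q'_k$ converge to $Q'$ in norm. Hence $\mathrm{CRB}(Q'_k)\to\mathrm{CRB}(Q')$.

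Apply Theorem 2 to $Q'_k$ and $H=U_\theta$, take traces, and average over $\theta$. This gives $\mathcal E(N)\le\mathbb E\,\mathrm{CRB}(P_S)\le\mathrm{CRB}(Q'_k)$. Let $k\to\infty$ and $\varepsilon\to0$, and take the infimum over $Q$. ∎

To read (8) as a sampling theorem, fix a target $\Delta$ and let $W_\Delta=\inf\{W:\Phi(W)<\Delta\}$. The least $N\ge K+4$ for which the limit in (8) is below $\Delta$ lies between $W_\Delta$ and $W_\Delta+K+4$. The gap involves neither the bandwidth of the signals nor the curvature or volume of the signal set.

### C. Relation to the Karhunen–Loève Expansion

For linear estimation, the optimal kernels are the leading eigenfunctions of the signal autocorrelation [1, Th. 4]. In the present problem, the role of the autocorrelation is played by
$$R_Q=\mathbb E\big[U_\theta(U_\theta^*QU_\theta)^{-2}U_\theta^*\big]. \tag{9}$$
The following criterion is an equivalence theorem of the Kiefer–Wolfowitz type [18].

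**Proposition 1.** *Assume P1–P2, and let $W\ge1$ be an integer. The infimum $\Phi(W)$ is finite and attained. A feasible $Q$ with finite CRB attains it if and only if $R_Q$ has finite trace and $\mathrm{Tr}(R_QQ)$ is the sum of the $W$ largest eigenvalues of $R_Q$.*

*Proof.* The filter $P_0/\mathrm{Tr}\,P_0$ is feasible and has finite CRB. The feasible set is sequentially compact in the weak operator topology, and the CRB is lower semicontinuous by Fatou's lemma. Hence a minimizer exists.

By convexity and monotone convergence, the derivative of the CRB at $Q$ toward a feasible $Q'$ is
$$\mathrm{CRB}(Q)-\mathbb E\,\mathrm{Tr}\big[(U_\theta^*QU_\theta)^{-2}U_\theta^*Q'U_\theta\big].$$
Optimality means that all these derivatives are nonnegative. The choice $Q'=P_0/\mathrm{Tr}\,P_0$ then forces $\mathrm{Tr}\,R_Q<\infty$. When this trace is finite, the derivative is $\mathrm{Tr}(R_QQ)-\mathrm{Tr}(R_QQ')$. The maximum of $\mathrm{Tr}(R_QQ')$ over feasible $Q'$ is the sum of the $W$ largest eigenvalues. ∎

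An optimal filter thus passes the leading eigenfunctions of $R_Q$ and blocks the trailing ones. Partial attenuation can occur only in the eigenspace at the threshold. Unlike the autocorrelation, $R_Q$ is built from tangent directions, and gives most weight to those which are poorly observed.

### D. Example: Sampling in a Subspace

Suppose $h_\theta$ is linear, so that $U_\theta=U$ is constant. Since $\mathrm{Tr}(U^*QU)\le\min(K,W)$, an optimal filter is a multiple of $UU^*$, and $\Phi(W)=K\max(1,K/W)$. Also $\mathcal E(N)=K$ for $N\ge K$. The lower bound in (8) is therefore exact in this case. We show next that sparse pulse streams asymptotically attain the upper bound.

## VII. Application: Channel Estimation

Let $g\not\equiv0$ be twice continuously differentiable on $\mathbb R$ and supported in $[0,1]$. Thus time is measured in pulse widths. Consider
$$x(t)=\sum_{m=0}^{M-1}\sum_{\ell=1}^La_\ell[m]\,g(t-t_\ell-mT),\qquad t\in[0,MT]. \tag{10}$$
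For $M=1$ this is a single burst, or one period of a periodic stream. For $M>1$ it is the semi-periodic model of [1]. There are $K=L(M+1)$ parameters, of which the $L$ delays select the subspace.

The delays are uniform on the set of non-overlapping configurations,
$$0<t_1,\qquad t_\ell+1<t_{\ell+1},\qquad t_L+1<T.$$
The amplitudes are independent of each other and of the delays, and uniform on $\{a:a_-<|a|<a_+\}$, where $0<a_-<a_+<\infty$. We assume that the duty cycle $\delta=L/T$ is at most $1/4$.

Let $u_0=g/\|g\|$ and $u_1=g'/\|g'\|$, which are orthogonal. An orthonormal basis of the tangent space consists of
$$v_{\ell,m}=u_0(\cdot-t_\ell-mT),\qquad v_{\ell}^{\mathrm d}=\sum_m\frac{a_\ell[m]}{|a_\ell|}\,u_1(\cdot-t_\ell-mT).$$
The parameters can be read from $x$ pulse by pulse, from left to right, and the columns of $H_\theta$ are nonzero multiples of these basis vectors. Hence P1–P2 hold.

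### A. Computing the Optimal MSE

Let $p_i=|\tilde u_i|^2$. These are even probability densities. Since $u_i$ has unit norm and support in $[0,1]$, we have $p_i\le1$, and both $\|p_i'\|_1$ and $\|p_i'\|_\infty$ are at most $4\pi$. Define
$$J(q)=\frac{M}{\int qp_0}+\frac1{\int qp_1},\qquad \phi(\nu)=\min_{0\le q\le1,\ \int q\le\nu}J(q). \tag{11}$$

A minimizer $q_*$ exists by weak-$*$ compactness. By the first-order condition, it maximizes the integral of $q$ against $Mp_0/(\int q_*p_0)^2+p_1/(\int q_*p_1)^2$. This weight is proportional to $(1+\kappa f^2)|\tilde g(f)|^2$ for some $\kappa>0$. It is analytic and nonconstant, so its level sets have measure zero. Therefore $q_*$ is the indicator of a set
$$\Omega=\{f:(1+\kappa f^2)|\tilde g(f)|^2>\tau\},\qquad|\Omega|=\nu .$$

Fix $F\ge1$ with $(2\pi F)^2\ge2(\|u_0'\|^2+\|u_1'\|^2)$. The restriction $z$ of a tangent vector to any one period satisfies $\|z'\|^2\le\frac12(2\pi F)^2\|z\|^2$, since the pulses are disjoint. Hence at least half of its energy lies in $[-F,F]$.

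Write $\bar\nu=\min(\nu,1)$. Every feasible $q$ has $\int qp_i\le\bar\nu$, while $q_0=\frac{\bar\nu}{2F}\mathbf 1_{[-F,F]}$ has $\int q_0p_i\ge\bar\nu/(4F)$. Thus
$$\frac{M+1}{\bar\nu}\le\phi(\nu)\le4F\,\frac{M+1}{\bar\nu}. \tag{12}$$
Scaling $q$ also shows that $\nu\phi(\nu)$ is nondecreasing.

**Theorem 4.** *In the model (10), with $\delta\le1/4$ and $N\ge K+4$,*
$$(1-2\delta)\,L\,\phi\!\left(\frac{N-K+M+1}{MT}\right)\le\mathcal E(N)\le(1+C\delta^{1/3})\,L\,\phi\!\left(\frac{N-K-3}{MT}\right). \tag{13}$$
*In particular, with the excess rate $\nu=(N-K)/(MT)$,*
$$\lim_{\sigma\to0}\frac{\mathrm{MSE}(N,\sigma)}{\sigma^2}=L\,\phi(\nu)\left[1+O\!\left(\delta^{1/3}+\frac{M}{N-K}\right)\right].$$
*The constants depend only on $g$.*

The lower bound rests on a leave-one-out argument, of a kind also used for least squares with random design [19]. Canceling all paths but one consumes nearly $K$ dimensions of the sampling space. The remaining dimensions are determined before the last path is placed, so on average they act on it as a time-invariant filter.

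*Proof.* Label the paths in a uniformly random order. Given all other delays, $t_\ell$ is then uniform on a set of measure at least $T-1-2(L-1)\ge(1-2\delta)T$.

*Lower bound.* Let $P$ be an orthogonal projector of rank $N$ with finite CRB. Fix $\ell$ and condition on the parameters of the other paths. Their basis vectors span a space $\mathcal T$ of dimension $K-M-1$, on which $P$ is almost surely injective. Let $P'$ project onto the orthogonal complement of $P\mathcal T$ within the range of $P$. Its rank is $n=N-K+M+1$.

A diagonal entry of an inverse Gram matrix is the reciprocal squared distance from the corresponding vector to the span of the others. Hence, for a basis vector $v$ of path $\ell$, the corresponding diagonal entry of $(U_\theta^*PU_\theta)^{-1}$ is at least $\|P'v\|^{-2}$.

Let $e_1,\dots,e_n$ be an orthonormal basis of the range of $P'$. Put $e_{k,m}(t)=e_k(t+mT)\mathbf 1_{[0,T]}(t)$ and
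$$q(f)=\frac1{MT}\sum_{k,m}|\tilde e_{k,m}(f)|^2 .$$
Bessel's inequality, applied to a complex exponential on the $m$th period, gives $\sum_k|\tilde e_{k,m}(f)|^2\le T$. Thus $q\le1$, and by Parseval's theorem $\int q=n/(MT)$. Parseval's theorem also gives
$$\frac1{MT}\sum_{k,m}\int_{\mathbb R}\langle e_{k,m},u_i(\cdot-t)\rangle^2dt=\int qp_i .$$
The vector $a_\ell/|a_\ell|$ has second moment matrix $I/M$. Using the bound on the conditional density of $t_\ell$, we obtain, conditionally,
$$\frac1M\sum_m\mathbb E\|P'v_{\ell,m}\|^2\le\frac{\int qp_0}{1-2\delta},\qquad \mathbb E\|P'v^{\mathrm d}_\ell\|^2\le\frac{\int qp_1}{1-2\delta}. \tag{14}$$
By Jensen's inequality, the $M+1$ diagonal entries of path $\ell$ have a sum whose conditional mean is at least $(1-2\delta)J(q)\ge(1-2\delta)\phi(n/(MT))$. Summing over $\ell$ proves the lower bound.

*Upper bound.* Let $q$ be even and integrable, with $0\le q\le1$ and $q\ge q_{\min}>0$ on $[-F,F]$. Define a filter by
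$$\langle z,Qz\rangle=\sum_m\int q\,|\tilde z_m|^2,$$
where $z_m$ is the restriction of $z$ to the $m$th period. Then $\mathrm{Tr}\,Q=MT\int q$. We claim that
$$\mathrm{CRB}(Q)\le L\,J(q)\left(1+8\delta\,\frac{\|q\|_\infty}{q_{\min}}\right). \tag{15}$$

Let $\Gamma=U_\theta^*QU_\theta$. By the choice of $F$, $\Gamma\succeq(q_{\min}/2)I$. Split $\Gamma=\Lambda+E$ into its diagonal and off-diagonal parts. The diagonal entry for a basis vector built from $u_i$ is $\lambda_i=\int qp_i$, so $\mathrm{Tr}\,\Lambda^{-1}=LJ(q)$.

Let $r_{ik}$ be the inverse Fourier transform of $q\,\tilde u_i\overline{\tilde u_k}$. Since $q$ is even, $r_{01}(0)=0$, and $E$ vanishes within each path. In a row of type $i$ belonging to path $\ell$, the squared entries for another path $\ell'$ sum to at most $r_{i0}^2+r_{i1}^2$, evaluated at the difference of the two delays. Moreover,
$$\int r_{ik}^2=\int q^2p_ip_k\le\|q\|_\infty\lambda_i .$$
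The expected squared norm of this row of $E$ is therefore at most
$$\frac{2(L-1)\|q\|_\infty\lambda_i}{(1-2\delta)T}\le4\delta\|q\|_\infty\lambda_i .$$
Now take traces in
$$\Gamma^{-1}=\Lambda^{-1}-\Lambda^{-1}E\Lambda^{-1}+\Lambda^{-1}E\,\Gamma^{-1}E\Lambda^{-1}.$$
The middle term has trace zero, and the last has trace at most $(2/q_{\min})\mathrm{Tr}(\Lambda^{-1}E^2\Lambda^{-1})$. Taking expectations gives (15).

Given any $\nu>0$, let $q_*$ minimize (11). Set $\varepsilon=\delta^{1/3}$ and $\eta=\varepsilon/(8\pi F)$. Let $q_1$ be the convolution of $q_*$ with the uniform density on $[-\eta/2,\eta/2]$. Then $\|q_1\|_\infty\le\bar\nu/\eta$, and the bounds on $p_i'$ give
$$\left|\int(q_1-q_*)p_i\right|\le2\pi\eta\bar\nu=\frac{\varepsilon\bar\nu}{4F}\le\varepsilon\int q_0p_i .$$
The even, feasible function $q=(1-\varepsilon)q_1+\varepsilon q_0$ thus satisfies $J(q)\le\phi(\nu)/(1-\varepsilon)$. With $q_{\min}=\varepsilon\bar\nu/(2F)$, it also satisfies $\|q\|_\infty/q_{\min}\le16\pi F^2/\varepsilon^2$. By (15),
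$$\Phi(MT\nu)\le(1+C\delta^{1/3})\,L\,\phi(\nu). \tag{16}$$
Theorem 3 now gives the upper bound in (13). The last assertion follows from Theorem 1 and the monotonicity of $\nu\phi(\nu)$. ∎

This theorem shows that the term $K$ in (8) is necessary. Take $M=1$ and $N=2K$, and let $L\to\infty$ and $\delta\to0$. By (12) and monotonicity, $\nu\phi(\nu)$ has a positive limit as $\nu\to0$. For fixed $\varepsilon>0$, (13) and (16) then yield
$$\mathcal E(N)\ge(1+\varepsilon-o(1))\,\Phi\big(N-(1-\varepsilon)K-3\big).$$

### B. Choosing the Sampling Kernels

The proof provides a design procedure. One finds the set $\Omega$, smooths its indicator, adds a small wideband component, and draws the kernels as in Section VI. The factor $1+\kappa f^2$ in $\Omega$ accounts for the information about the delays, which lies at higher frequencies than the signal energy.

For comparison, consider sampling the $N$ largest Fourier coefficients, as proposed in [1]. Let $M=1$, $g\ge0$, and let $N$ be odd. Then $|\tilde g|$ has its unique global maximum at zero and decreases in $|f|$ nearby. For small $N/T$, the selected frequencies are therefore $k/T$ with $|k|<N/2$. The resulting projector satisfies
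$$\|Pv_\ell^{\mathrm d}\|^2=\frac1T\sum_{|k|<N/2}p_1(k/T)\le C(N/T)^3,$$
so that $\mathrm{CRB}(P)\ge L(T/N)^3/C$. As shown in Appendix B, this bounds the normalized low-noise MSE of every estimator using these kernels.

On the other hand, (12) and (13) give $\mathcal E(N)\le CLT/N$ when $2K+6\le N\le T$. In this range, for small $N/T$, these Fourier kernels lose a factor of order at least $(T/N)^2$. This is the square of the factor by which one samples below the inverse pulse width.

### C. Periodic and Semi-Periodic Signal Models

For $N-K\ge M+4$, (12) and (13) show that the optimal error per parameter, $\mathcal E(N)/K$, is comparable to $1/\min(\nu,1)$ with constants independent of $M$. At low noise, the proportion of subspace-selecting parameters therefore has a bounded effect when the kernels are well chosen. The next result identifies where these parameters do matter. It is proved in Appendix C.

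**Theorem 5.** *In the model (10), fix $g$, $a_\pm$, $L$, $M$, and $N\ge K+3$. Let $T\to\infty$ with $\sigma^2=T^{-1-\alpha}$ for a fixed $\alpha>0$, and put $\nu=(N-K)/(MT)$.*

*(a) If $\alpha>2L/(N-K-2)$, then*
$$\limsup_{T\to\infty}\frac{\mathrm{MSE}(N,\sigma)}{\sigma^2L\phi(\nu)}\le\frac{N-K}{N-K-1}.$$

*(b) If $\alpha<2L/(N-K)$, then this ratio tends to infinity.*

Here $T^\alpha$ is the order of the largest attainable mean signal-to-noise ratio per sample. Up to two samples, its critical exponent is twice the number of subspace-selecting parameters divided by the number of excess samples. For given $N$ and $K$, a semi-periodic stream has fewer delays and hence a lower threshold. This gives a precise form to the rule of thumb of [1]. Threshold effects for particular compressive samplers were studied in [6], [20], whereas part (b) applies to all kernels.

## VIII. Conclusion

For smooth identifiable FRI models with a bounded parameter set, we have shown that a convex program determines the best low-noise MSE to within $K+3$ samples, and supplies kernels which approach the upper bound. Subspace models attain the lower end of this interval. Sparse streams of non-overlapping pulses asymptotically attain the upper end, and their optimal error is an explicit function of the excess sampling rate.

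The results concern non-adaptive linear sampling without digital noise. The explicit formula does not cover overlapping pulses or large duty cycles. Our estimators perform a global least-squares search, and we do not address their computational cost.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We may assume $B=\mathrm{diag}(b_i)$, so that the rows $z_i\sim\mathcal N(0,b_iI_n)$ of $Z$ are independent. The hypothesis implies that there are at least $n+4$ rows. Fix a row $k$, and set
$$A=\sum_{i\ne k}z_iz_i^*,\qquad\mu=\mathrm{Tr}\,A^{-1},\qquad\bar\mu=\mathbb E\mu .$$
An $n\times n$ standard Wishart matrix with $r\ge n+2$ degrees of freedom has mean inverse $I/(r-n-1)$. Since $A$ dominates a positive multiple of such a matrix, $\bar\mu<\infty$. We will show that $\bar\mu\le1$.

For $i\ne k$, put $\ell_i=z_i^*A^{-1}z_i$ and $\tau_i=b_i\mu/(1+b_i\mu)$. Direct differentiation gives
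$$\mathrm{div}_{z_i}(A^{-1}z_i)=\mu(1-\ell_i)-z_i^*A^{-2}z_i,\qquad\nabla_{z_i}\mu=-2A^{-2}z_i .$$
Apply Gaussian integration by parts, $\mathbb E\langle z_i,X\rangle=b_i\,\mathbb E\,\mathrm{div}_{z_i}X$, to
$$X=\frac{\mu}{1+b_i\mu}A^{-1}z_i .$$
This is justified because, given the other rows, $X$ is smooth with derivatives of polynomial growth, and all resulting terms are bounded by a multiple of $\mu$. Rearranging, we obtain
$$\mathbb E[\mu(\tau_i-\ell_i)]=\mathbb E\left[\tau_i\,z_i^*A^{-2}z_i+\frac{2\tau_i(1-\tau_i)}{\mu}\,z_i^*A^{-3}z_i\right].$$
Since $A^{-1}\preceq\mu I$ and $3\tau-2\tau^2\le9/8$, the right side is at most $\frac98\mathbb E[z_i^*A^{-2}z_i]$. Sum over $i\ne k$, using $\sum\ell_i=n$ and $\sum z_i^*A^{-2}z_i=\mu$. This gives
$$\sum_{i\ne k}\mathbb E\frac{b_i\mu^2}{1+b_i\mu}\le\left(n+\frac98\right)\bar\mu .$$
The function $\mu\mapsto b\mu^2/(1+b\mu)$ is convex. By Jensen's inequality and the hypothesis,
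$$\sum_{i\ne k}\frac{b_i\bar\mu}{1+b_i\bar\mu}\le n+\frac98<n+2\le\sum_{i\ne k}\frac{b_i}{1+b_i}.$$
Hence $\bar\mu<1$. The first part of (5) follows from $Z^*Z\succeq A$.

The $k$th diagonal entry of $Z(Z^*Z)^{-1}Z^*$ equals $t/(1+t)$, where $t=z_k^*A^{-1}z_k$ has mean $b_k\bar\mu\le b_k$. By concavity, the mean of this entry is at most $b_k/(1+b_k)$. The off-diagonal entries have mean zero, as is seen by changing the sign of one row. This proves the second part. ∎

*Proof of Lemma 2.* Choose $r_0>0$ such that $h$ is twice continuously differentiable on a neighborhood of the closed $r_0$-neighborhood of $\bar\Theta$. Write $\theta'=\theta+r\omega$ with $|\omega|=1$. For $r\le r_0$, the normalized secant equals $\int_0^1H_{\theta+tr\omega}\,\omega\,dt$, which is Lipschitz in $(r,\omega)$. For $r\ge r_0$, it is Lipschitz in $\theta'$. Both parameter sets are bounded and $K$-dimensional, and the Lipschitz constants are uniform in $\theta$. This gives a common covering constant.

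The same representations show that the closure of $\bigcup_\theta\mathcal Z_\theta$ is compact and contains every $H_\theta\omega$. By P2 it excludes zero. Projectors onto increasing initial segments of an orthonormal basis converge to the identity uniformly on this compact set, so one of them serves as $P_0$. ∎

## Appendix B: Proof of Theorem 1

We begin with two lemmas, which will also be used in Appendix C.

**Lemma 3.** *Let $\mathcal Z\subset L_2$ have covering constant $V$. Let $s_1,\dots,s_N$ be independent Gaussian kernels, not necessarily centered. Suppose $\mathbb E\langle s_n,z\rangle^2\le b_1\|z\|^2$ on $L_2$, and $\mathrm{Var}\langle s_n,z\rangle\ge b_0>0$ on $\mathcal Z$. Then, for $0<\varepsilon\le1$,*
$$\Pr\Big\{\inf_{z\in\mathcal Z}|S^*z|\le\varepsilon\Big\}\le CV\varepsilon^{N-K}\log^{N/2}(V/\varepsilon),$$
*where $C$ depends only on $N,K,b_0,b_1$.*

*Proof.* Take nets at the scales $2^{-k}\varepsilon$, $k\ge0$, and link each point of net $k+1$ to a nearest point of net $k$. By the Gaussian tail bound and a union bound, outside an event of probability $\varepsilon^N$, the image under $S^*$ of every such link has length at most $C2^{-k}\varepsilon\sqrt{k+\log(V/\varepsilon)}$. Summing over $k$, every $S^*z$ is then within $C\varepsilon\sqrt{\log(V/\varepsilon)}$ of the image of a point of net $0$. Each of these at most $V\varepsilon^{-K}$ images has a density on $\mathbb R^N$ bounded by $(2\pi b_0)^{-N/2}$. Another union bound gives the result. ∎

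**Lemma 4.** *Let $\hat\theta$ minimize $|f(\theta)+e-f(\theta')|$ over $\theta'\in\bar\Theta$, and suppose $|f(\hat\theta)-f(\theta)|\ge\beta|\hat\theta-\theta|$ with $\beta>0$. Then $|\hat\theta-\theta|\le2|e|/\beta$.*

*Suppose further that $|Du|\ge\beta|u|$ for all $u$, and that for $|u|\le2|e|/\beta$ we have $\theta+u\in\Theta$ and $|f(\theta+u)-f(\theta)-Du|\le A|u|^2$. Then*
$$|\hat\theta-\theta-D^\dagger e|^2\le\frac{2r|e|+r^2}{\beta^2},\qquad r=\frac{5A|e|^2}{\beta^2},$$
*where $D^\dagger$ is the pseudoinverse.*

*Proof.* Comparing $\hat\theta$ with $\theta$ gives $|f(\hat\theta)-f(\theta)|\le2|e|$, and hence the first claim. Put $u=\hat\theta-\theta$ and $u_0=D^\dagger e$, so that $|u_0|\le|e|/\beta$. Comparing $\hat\theta$ with $\theta+u_0$ gives $|e-Du|\le|e-Du_0|+r$. By orthogonality,
$$|D(u-u_0)|^2=|e-Du|^2-|e-Du_0|^2\le2r|e|+r^2.\qquad∎$$

*Proof of the lower bound in Theorem 1.* We use the van Trees argument [21]. Take any $\sigma_k\to0$ and any systems $S_k$ of $N$ kernels, which may be assumed orthonormal. Let $\hat x$ be the conditional mean, which is optimal and bounded. Passing to a subsequence, the kernels converge weakly to a system $S$ with $\|S\|\le1$. Thus $H_\theta^*S_kS_k^*H_\theta$ converges to $H_\theta^*SS^*H_\theta\preceq H_\theta^*P_SH_\theta$.

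Let $\Psi_\theta:\mathbb R^K\to L_2$ be smooth in $\theta$ with compact support in $\Theta$, and denote its columns by $\Psi_{\theta,i}$. With $p_\theta(\mathbf c)$ the density of the samples, set
$$\zeta=\frac1{\varpi p_\theta}\sum_i\frac{\partial}{\partial\theta_i}\big(\varpi p_\theta\Psi_{\theta,i}\big).$$
Integration by parts gives $\mathbb E\langle\hat x-x,\zeta\rangle=\mathbb E\,\mathrm{Tr}(\Psi^*H)$. Since the score has conditional mean zero,
$$\mathbb E\|\zeta\|^2=\sigma_k^{-2}\,\mathbb E\,\mathrm{Tr}(\Psi^*\Psi H^*S_kS_k^*H)+C_\Psi,$$
where $C_\Psi$ is finite and independent of $k$. Expanding $\mathbb E\|\hat x-x-\sigma_k^2\zeta\|^2\ge0$, we find
$$\liminf_k\sigma_k^{-2}\,\mathbb E\|\hat x-x\|^2\ge\mathbb E\big[2\,\mathrm{Tr}(\Psi^*H)-\mathrm{Tr}(\Psi^*\Psi H^*P_SH)\big].$$
The right side is continuous in $\Psi$ under the mean-square norm. By density, we may therefore substitute $\Psi=H(H^*P_SH+\varepsilon I)^{-1}$. The result is at least $\mathbb E\,\mathrm{Tr}[H^*H(H^*P_SH+\varepsilon I)^{-1}]$, which increases to $\mathrm{CRB}(P_S)\ge\mathcal E(N)$ as $\varepsilon\to0$. Taking a constant sequence of kernels gives the bound used in Section VII-B. ∎

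*Proof of the upper bound in Theorem 1.* Let $S_0$ be a system of $N$ orthonormal kernels with finite CRB. Let $G$ have $N$ independent $\mathcal N(0,P_0)$ columns, and put $S_\varepsilon=S_0+\varepsilon G$ for $0<\varepsilon\le1$.

*Step 1: the perturbation preserves the CRB.* Fix $\theta$, and let $\beta_\varepsilon$ be the least singular value of the $N\times K$ matrix $S_\varepsilon^*U_\theta$. Its rows are independent Gaussian vectors with a common covariance at least $\varepsilon^2I/4$. Given the other columns, the distance of one column from their span is the norm of a possibly noncentered isotropic Gaussian vector. This vector has dimension at least $N-K+1\ge4$ and coordinate variance at least $\varepsilon^2/4$. Since $\beta_\varepsilon^{-2}$ is at most the sum of the reciprocal squared distances, $\mathbb E(\varepsilon/\beta_\varepsilon)^3\le C$ uniformly in $\theta$ and $\varepsilon$.

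We have $P_{S_\varepsilon}\succeq S_\varepsilon S_\varepsilon^*/\|S_\varepsilon\|^2$ and $\beta_0\le\beta_\varepsilon+\varepsilon\|G\|$. Therefore
$$\beta_0^2\,\mathrm{CRB}_\theta(P_{S_\varepsilon})\le K\|S_\varepsilon\|^2\big(1+\varepsilon\|G\|/\beta_\varepsilon\big)^2 .$$
By Hölder's inequality, the right side has a uniformly bounded moment of order $5/4$. Also, $\beta_0^{-2}\le\mathrm{CRB}_\theta(P_{S_0})$ is integrable in $\theta$. Uniform integrability in $G$, followed by dominated convergence in $\theta$, gives
$$\mathbb E\,\mathrm{CRB}(P_{S_\varepsilon})\to\mathrm{CRB}(P_{S_0})\qquad(\varepsilon\to0).$$

*Step 2: the perturbation makes near-ambiguities rare.* Fix $\varepsilon$, and put
$$\beta(\theta)=\inf_{z\in\mathcal Z_\theta}\|P_{S_\varepsilon}z\|\ge\|S_\varepsilon\|^{-1}\inf_{z\in\mathcal Z_\theta}|S_\varepsilon^*z| .$$
By Lemmas 2 and 3 and $N-K\ge3$, the reciprocal of the last infimum has a moment of order $5/2$ which is bounded uniformly in $\theta$. Hölder's inequality gives $\mathbb E\,\beta(\theta)^{-2}<\infty$. We can thus fix a realization of $G$ for which $\mathbb E_\theta\,\beta(\theta)^{-2}<\infty$ and $\mathrm{CRB}(P_{S_\varepsilon})$ is at most its mean. Let $S$ be an orthonormal basis of the resulting sampling space.

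*Step 3: least squares attains the CRB.* The samples are $S^*h_\theta+\sigma\xi$, with $\xi$ standard Gaussian. Let $\hat x=h_{\hat\theta}$ for a measurably chosen least-squares estimate $\hat\theta$. Apply Lemma 4 with $f(\theta)=S^*h_\theta$ and $D=S^*H_\theta$. It gives $\|\hat x-x\|/\sigma\le C|\xi|/\beta(\theta)$ for all $\sigma$, and
$$(\hat x-x)/\sigma\to H_\theta(S^*H_\theta)^\dagger\xi$$
almost surely as $\sigma\to0$. The mean square of the limit is $\mathrm{CRB}(P_S)$. By dominated convergence, so is the limit of the normalized MSE. Step 1 and the infimum over $S_0$ complete the proof. ∎

## Appendix C: Proof of Theorem 5

In this appendix, constants do not depend on $T$. By (12), $\sigma^2L\phi(\nu)$ is of order $T^{-\alpha}$. We first show that for $\theta,\theta'\in\bar\Theta$ and $z=h_{\theta'}-h_\theta$,
$$C^{-1}\min(|\theta'-\theta|,1)\le\|z\|,\qquad\|z\|+\|z'\|\le C\min(|\theta'-\theta|,1). \tag{17}$$
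The second inequality follows from the smoothness of $g$ and the boundedness of the amplitudes. For the first, note that the $2L$ unit intervals starting at the delays of the two signals leave at most $2L+1$ gaps in a period. Shorten every gap longer than one to length one. This changes neither $\|z\|$ nor $\min(|\theta'-\theta|,1)$, and both configurations now fit in a period of length $4L+1$. Lemma 2, applied to that fixed period, gives the inequality.

*Proof of (b).* Suppose that along a sequence $T\to\infty$, some orthonormal kernels and estimators have MSE at most $AT^{-\alpha}$. The computation leading to (14), with $P_S$ in place of $P'$, gives $\mathbb E|S^*x|^2\le C/T$. By the capacity formula for the Gaussian channel, the mutual information satisfies
$$I(x;\hat x)\le\frac N2\log(1+CT^\alpha).$$

Fix $R^2>A$. The event $\|\hat x-x\|\le RT^{-\alpha/2}$ has probability at least $1-A/R^2$. If $\hat x$ were independent of $x$, then by (17) and $\varpi\le CT^{-L}$, its probability would be at most $CR^KT^{-L-K\alpha/2}$ for large $T$. The data-processing inequality for relative entropy, applied to this event, gives
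$$I(x;\hat x)\ge(1-A/R^2)(L+K\alpha/2)\log T-O(1).$$
Divide by $\log T$, let $T\to\infty$, and then let $R\to\infty$. We obtain $N\alpha/2\ge L+K\alpha/2$, contrary to the hypothesis. ∎

*Proof of (a).* Let $\gamma$ be the infimum of $J(\psi)$ over probability densities $\psi$. Then $M+1\le\gamma\le\nu\phi(\nu)$. By (17), there is a constant $F'\ge F$ such that the restrictions of any $h_{\theta'}-h_\theta$ to the periods have at least half of their total energy in $[-F',F']$.

Fix $\varepsilon>0$. By symmetrizing, truncating, and mixing, choose an even, bounded, compactly supported density $\psi$ which is bounded below by a positive constant on $[-F',F']$ and has $J(\psi)\le\gamma+\varepsilon$. On each period, let each kernel be an independent centered stationary Gaussian process with spectral density $\psi$. It suffices to bound the MSE averaged over these kernels.

The variance of $\langle s_n,z\rangle$ is at most $C\|z\|^2$ for all $z$, and at least $\|z\|^2/C$ for differences of signals. The entries of $S^*S/(MT)$ have variance $O(1/T)$, so this matrix tends to $I$ in probability. By Jensen's inequality, its trace has bounded moments of every order. The noise in the samples can be written as $e=\sigma(S^*S)^{1/2}\xi$, with $\xi$ standard Gaussian and independent of $(S,\theta)$. Thus $T^{\alpha/2}|e|$ also has bounded moments of every order. Let $\hat\theta$ minimize $|\mathbf c-S^*h_{\theta'}|$ over $\bar\Theta$, and let $\hat x=h_{\hat\theta}$.

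*Large errors.* The set $\{h_{\theta'}-h_\theta:|\theta'-\theta|>1\}$ has covering constant $CT^L$. If $|\hat\theta-\theta|>1$, this set contains a $z$ with $|S^*z|\le2|e|$. For $0<\eta<\alpha/2$, Lemma 3 gives
$$\Pr\{|\hat\theta-\theta|>1\}\le\Pr\{2|e|>T^{\eta-\alpha/2}\}+CT^{L+(\eta-\alpha/2)(N-K)}\log^{N/2}T .$$
Since $\alpha(N-K-2)>2L$, this is $o(T^{-\alpha})$ for small $\eta$. The signals are uniformly bounded, so large errors contribute $o(T^{-\alpha})$ to the MSE.

*Small errors.* Let $\beta$ be the infimum of $|S^*z|$ over the normalized secants with $0<|\theta'-\theta|\le1$. As in the proof of Lemma 2, these have a covering constant independent of $T$. By (17) and Lemma 3, $\mathbb E\beta^{-5/2}\le C$. On the event $|\hat\theta-\theta|\le1$, Lemma 4 bounds $T^\alpha\|\hat x-x\|^2$ by $CT^\alpha|e|^2/\beta^2$, which is uniformly integrable.

The distance from $\theta$ to the boundary of $\Theta$ is bounded away from zero in probability. The Taylor constant $A$ of Lemma 4 is bounded in probability, since it is controlled by the norms of the kernels on intervals of length three around the pulses. Lemma 4 and $S^*S/(MT)\to I$ therefore give
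$$T^{\alpha/2}(\hat x-x)-\sqrt M\,H_\theta(S^*H_\theta)^\dagger\xi\to0\quad\text{in probability}.$$

Given $\theta$, the matrix $U_\theta^*SS^*U_\theta$ is Wishart with $N$ degrees of freedom. Its scale matrix is the matrix $\Gamma$ from the proof of Theorem 4, with $q=\psi$, so its mean inverse is $\Gamma^{-1}/(N-K-1)$. Inequality (15) is unaffected by scaling $q$, and gives $\mathbb E\,\mathrm{Tr}\,\Gamma^{-1}\le LJ(\psi)(1+O(1/T))$. Combining these facts,
$$\limsup_{T\to\infty}T^\alpha\,\mathrm{MSE}(N,\sigma)\le\frac{ML(\gamma+\varepsilon)}{N-K-1}.$$
Finally, $T^\alpha\sigma^2L\phi(\nu)=L\phi(\nu)/T\ge ML\gamma/(N-K)$. Letting $\varepsilon\to0$ completes the proof. ∎
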